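\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mf}{\mathfrak{M}}
\newcommand{\Df}{\mathfrak{D}}
\newcommand{\Gf}{\mathfrak{G}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Derivation of the Backward Equation for Risk Measures on Continuous-Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
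We give a short proof of the theorem of Dentcheva and Ruszczy\'nski that the risk of a bounded cost in a finite-state Markov chain with bounded rates solves a nonlinear system of backward Kolmogorov equations. The theorem concerns coherent, Markovian, stochastically conditionally time-consistent risk measures whose multikernels have uniformly bounded semi-derivatives. Our argument rests on one quantity, the risk of a jump in a short interval, and on the mean value inequality. It needs neither the strong form of time consistency nor the measurability of the multigenerators. A separate argument removes the $\Lc_p$-Lipschitz assumption as well. For running costs that are continuous in time, the same estimate gives the convergence of discrete-time approximations, with an error bound.
\end{abstract}

\noindent\emph{Keywords:} Dynamic Risk Measures, Markov Chains, Risk Multigenerators, Backward Equations

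\section{Introduction}

This paper is concerned with the differential equation that governs the risk of costs accumulated by a continuous-time Markov chain. For the expected value, it is the backward Kolmogorov equation. We show that its risk-averse counterpart can be derived by equally elementary means.

Coherent measures of risk go back to \cite{ADEH}; for their duality theory and their dynamic versions, see \cite{CDK,RS}. Markov risk measures in discrete time were introduced in \cite{Rus}, and their structure was deduced from stochastic conditional time consistency in \cite{FR}. In continuous time, nonlinear evaluations have been linked to backward stochastic differential equations for Brownian filtrations \cite{CHMP}, for Markov chains \cite{CE}, and for general filtrations \cite{Cohen}. Closely related ordinary differential equations describe imprecise Markov chains \cite{KDS,Skulj} and time-homogeneous Markov chains under convex expectations \cite{Nendel}.

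The result that we reprove is due to Dentcheva and Ruszczy\'nski \cite[Thm.~8.3]{DR}.\footnote{All statements, numbers, and comparisons refer to the preprint \cite{DR}. A journal version, formulated in terms of time coherence, appeared as \cite{DRj}; we have not compared its text with the preprint.} It starts from an axiomatically given risk measure and identifies the nonlinear term of the equation with the support function of a set-valued derivative, the \emph{risk multigenerator}. Their proof is the only one known to us. It develops structure theorems for the risk measure, estimates the running cost in $\Lc_p$ by Minkowski's inequality, and establishes convexity and continuity properties of semi-derivatives and their support functions. It then solves the equation by successive applications of the contraction principle, and passes to the limit in a difference quotient.

Our goal is to reach the same conclusion without that apparatus. The key observation is that, once the cost of staying in the current state is subtracted, the dynamic programming equation evaluates a random variable that \emph{vanishes unless the chain jumps}. Monotonicity bounds its risk by a multiple of the risk of a jump. This gives both the continuity of the value function and its right derivative, and the mean value inequality completes the argument. No solution has to be constructed, since the value function is one. The proof consists of Lemma~\ref{l:short} and the proof of Theorem~\ref{t:main}, together with the direct consequences of the definitions recorded in section~\ref{s:prelim}.

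The model, the recursion, and the idea of freezing the running cost before taking a difference quotient come from \cite{DR}, but none of the results of that paper is used. Bounds on the upper probability of a change of state are familiar in the theory of imprecise Markov processes (see, \emph{e.g.}, \cite{Err}). Formula \eqref{product} below is a relative of the generalized Bayes rule \cite{Walley}. Like \cite{DR}, we take the risk measure as given. Its axioms include law invariance, which is known to be restrictive in combination with time consistency \cite{BPS,KS}; we do not study which measures satisfy them.

Section~\ref{s:prelim} fixes the model, section~\ref{s:short} contains the basic estimate, and section~\ref{s:BDE} derives the equation. The last two sections are supplements, not needed for that derivation. In section~\ref{s:remove}, we show that the Lipschitz assumption of \cite{DR} can be deleted from the theorem. In section~\ref{s:discrete}, we apply the basic estimate to discrete-time approximations.

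\section{Preliminaries}
\label{s:prelim}

\subsection{The Markov Chain}

Let $X$ be the coordinate process on the space of piecewise-constant, right-continuous paths from $[0,T]$ to a finite set $\Xc$. We write $\{\Fc_t\}$ for its filtration and $\Zc_t$ for the bounded $\Fc_t$-measurable functions. Functions carry the supremum norm, and matrices the norm $\|K\|=\max_x\sum_y|K(y|x)|$.

The chain has transition matrices $Q_{t,r}$, with rows $Q_{t,r}(x)$, and generators
\[
G_t=\lim_{h\downarrow0}\frac1h\,(Q_{t,t+h}-I),\qquad 0\le t<T.
\]
Its rates are bounded: for some $\lambda>0$, we have $1-Q_{t,r}(x|x)\le\lambda(r-t)$ for all $x$ and all $t\le r$.\footnote{This is the form in which boundedness of the rates is used in \cite[sec.~5]{DR}. It excludes jumps at fixed times, at which even expected values could be discontinuous.}

We denote by $P_t^x$ the law of the path that rests at $x$ during $[0,t]$ and follows the chain afterwards. Let $J_{t,r}$ be the event that $X$ is not constant on $[t,r]$. Summing the rate bound over a dyadic partition of $[t,r]$, and refining the partition, we get
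\begin{equation}
\label{jump}
P_a^x(J_{t,r})\le\lambda(r-t),\qquad a\le t\le r.
\end{equation}

\subsection{Dynamic Risk Measures}

A \emph{dynamic risk measure} $\varrho$ is a family of mappings $\varrho_t:\Zc_T\to\Zc_t$, $t\in[0,T]$. As in \cite{DR}, $\varrho_t(Z)$ has a value at every history $\xi_{[0,t]}$. We fix a bounded measurable running cost $c:[0,T]\times\Xc\to\R$ and a final cost $f:\Xc\to\R$.

\begin{definition}
\label{d:risk}
The measure $\varrho$ is called
\begin{itemize}
\item[\rm(i)] \emph{coherent}, if each $\varrho_t$ is monotonic, convex, and positively homogeneous, and $\varrho_t(Z+W)=\varrho_t(Z)+W$ for $W\in\Zc_t$;
\item[\rm(ii)] \emph{stochastically conditionally time-consistent}, if for all $t\le r$ and all histories $\xi_{[0,t]}$ we have $\varrho_t(Z)(\xi_{[0,t]})\le\varrho_t(W)(\xi_{[0,t]})$ whenever $\varrho_r(Z)$ is stochastically smaller than $\varrho_r(W)$ for the chain continuing $\xi_{[0,t]}$;
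\item[\rm(iii)] \emph{Markovian}, if for all $c$, $f$, and $t$ there is a function $v_t:\Xc\to\R$ with
\[
\varrho_t\Big(\int_t^Tc_\tau(X_\tau)\,d\tau+f(X_T)\Big)=v_t(X_t).
\]
\end{itemize}
\end{definition}

The \emph{strong} time consistency assumed in \cite{DR} allows two different times $r$ in (ii), and so implies (ii). We assume (i)--(iii) throughout. Clearly, $v_T=f$ and $\|v_t\|\le B:=T\|c\|+\|f\|$.

Let $R_t^x(Z)$ be the value of $\varrho_t(Z)$ at the history that rests at $x$. Since $\varrho_T(Z)=Z$, condition (ii) with $r=T$ says that $R_t^x$ preserves the stochastic order under $P_t^x$. In particular, it is law invariant and preserves almost sure inequalities. It is also subadditive, and therefore
\begin{equation}
\label{abs}
|R_t^x(Z)-R_t^x(W)|\le R_t^x(|Z-W|).
\end{equation}
By (i), $\varrho_r(\varrho_r(Z))=\varrho_r(Z)$. Applying (ii) in both directions, as in \cite{DR}, we obtain
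\begin{equation}
\label{tower}
\varrho_t(Z)=\varrho_t(\varrho_r(Z)),\qquad t\le r.
\end{equation}
For the cost in (iii), this is the dynamic programming equation
\begin{equation}
\label{DP}
v_t(x)=R_t^x\Big(\int_t^rc_\tau(X_\tau)\,d\tau+v_r(X_r)\Big).
\end{equation}

\subsection{Risk Multikernels and Multigenerators}

For $w:\Xc\to\R$, law invariance shows that $R_t^x(w(X_r))$ depends on $r$ only through $Q_{t,r}(x)$. This number is the value of the \emph{transition risk mapping} $\sigma_t$. As a coherent functional of $w$ on a finite set, it is the support function of a nonempty closed convex set of probability vectors \cite{ADEH,RS}:
\begin{equation}
\label{sigma}
R_t^x\big(w(X_r)\big)=\sigma_t\big(x,Q_{t,r}(x),w\big)=\max_{\mu\in\Ac_t(x,Q_{t,r}(x))}\sum_{y\in\Xc}\mu(y)w(y).
\end{equation}
In \cite{DR}, $\sigma_t(x,m,\cdot)$ and $\Ac_t(x,m)$ are considered for all probability vectors $m$; their values at other $m$ will play no role here. The \emph{risk multikernel} $\Mf_t(Q)$ is the set of stochastic matrices whose row $x$ lies in $\Ac_t(x,Q(x))$ for each $x$.

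\begin{definition}
\label{d:semi}
The multikernel $\Mf_t$ is \emph{semi-differentiable} at $I$ in the direction $G_t$ if there is a nonempty set of matrices $\Df_t$ such that
\[
\frac1{\varepsilon_n}\big[\Mf_t(I+\varepsilon_nK_n)-I\big]\to\Df_t
\]
in the Pompeiu--Hausdorff distance, whenever $\varepsilon_n\downarrow0$ and $K_n\to G_t$ within the tangent cone at $I$ to the set of stochastic matrices. The \emph{risk multigenerator} $\Gf_t(x)$ consists of the rows $x$ of the elements of $\Df_t$. Its support function is
\[
s_{\Gf_t(x)}(w)=\sup_{D\in\Df_t}(Dw)(x).
\]
\end{definition}

The stochastic matrices form a convex set, so the quotients $(Q_{t,t+h}-I)/h$ belong to the tangent cone. Hence the distance $\eta_t(h)$ between $[\Mf_t(Q_{t,t+h})-I]/h$ and $\Df_t$ tends to $0$ as $h\downarrow0$. The suprema of $K\mapsto(Kw)(x)$ over these two sets differ by at most $\eta_t(h)\|w\|$. By \eqref{sigma}, this means that
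\begin{equation}
\label{expansion}
\Big|\frac{R_t^x(w(X_{t+h}))-w(x)}{h}-s_{\Gf_t(x)}(w)\Big|\le\eta_t(h)\|w\|.
\end{equation}
The multigenerators are \emph{uniformly bounded} if there is a constant $M$ with $\|D\|\le M$ for all $D\in\Df_t$ and all $t$. In that case, every $s_{\Gf_t(x)}$ is $M$-Lipschitz and vanishes at $0$.

\section{The Risk of a Jump in a Short Interval}
\label{s:short}

The quantity that controls all our estimates is
\[
\omega(h)=\sup\big\{R_t^x(\1_{J_{t,r}}):\ x\in\Xc,\ 0\le t\le r\le T,\ r-t\le h\big\}.
\]
We state Assumption 5.2 of \cite{DR} with one Lipschitz constant, as it is used in estimate (10) there. Section~\ref{s:remove} covers, in particular, constants that vary with the time and the state.

\begin{assumption}
\label{a:lip}
There are $p\in[1,\infty)$ and $L$ such that every $R_t^x$ is $L$-Lipschitz with respect to the norm of $\Lc_p(P_t^x)$.
\end{assumption}

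We use it only once. Applied to the pair $\1_{J_{t,r}}$ and $0$, together with \eqref{jump}, it gives $\omega(h)\le L(\lambda h)^{1/p}$, and thus
\begin{equation}
\label{small}
\lim_{h\downarrow0}\omega(h)=0.
\end{equation}

It is convenient to add to $v_t(x)$ the cost of resting at $x$ up to time $t$:
\[
u_t(x)=v_t(x)+\int_0^tc_\tau(x)\,d\tau.
\]

\begin{lemma}
\label{l:short}
If $\varrho$ is coherent, stochastically conditionally time-consistent, and Markovian, then for all $x\in\Xc$ and $0\le t\le r\le T$, with $h=r-t$,
\begin{align}
|u_t(x)-u_r(x)|&\le4B\,\omega(h),\label{est1}\\
\big|u_t(x)-u_r(x)-\big[R_t^x(v_r(X_r))-v_r(x)\big]\big|&\le2\|c\|\,h\,\omega(h).\label{est2}
\end{align}
\end{lemma}

\begin{proof}
Subtracting the number $v_r(x)+\int_t^rc_\tau(x)\,d\tau$ from both sides of \eqref{DP}, we get $u_t(x)-u_r(x)=R_t^x(U+V)$, where
\[
U=v_r(X_r)-v_r(x),\qquad V=\int_t^r\big[c_\tau(X_\tau)-c_\tau(x)\big]\,d\tau.
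\]
Both terms vanish if the chain stays at $x$. Thus, $P_t^x$-almost surely,
\[
|U|\le2B\,\1_{J_{t,r}},\qquad|V|\le2\|c\|h\,\1_{J_{t,r}}\le2B\,\1_{J_{t,r}}.
\]
Now use \eqref{abs}. Comparing $U+V$ with $0$ gives \eqref{est1}, and comparing it with $U$ gives \eqref{est2}.
\end{proof}

\section{The Backward Differential Equation}
\label{s:BDE}

We are ready to prove the theorem of Dentcheva and Ruszczy\'nski. Since $c$ is only measurable, the equation is understood almost everywhere or, equivalently, in the integral form used in \cite{DR}. We also record where it holds pointwise.

\begin{theorem}
\label{t:main}
Let $\varrho$ be coherent, stochastically conditionally time-consistent, and Markovian, and let Assumption~\ref{a:lip} hold. Suppose that $\Mf_t$ is semi-differentiable at $I$ in the direction $G_t$ for every $t\in[0,T)$, with uniformly bounded multigenerators. Then $v$ is Lipschitz continuous in time, and it is the only absolutely continuous solution of the system
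\begin{equation}
\label{ODE}
\frac{dv_t(x)}{dt}=-c_t(x)-s_{\Gf_t(x)}(v_t),\qquad v_T(x)=f(x),\qquad x\in\Xc.
\end{equation}
The equation holds for the right derivative at every $t<T$ at which $\frac1h\int_t^{t+h}c_\tau(x)\,d\tau\to c_t(x)$ as $h\downarrow0$. If $c$ and $\Gf$ are continuous in time, it holds in the classical sense on $[0,T)$.
\end{theorem}

\begin{proof}
By \eqref{est1} and \eqref{small}, $u$ is continuous in time, and hence so is $v$. Fix $x$ and $t<T$. Dividing \eqref{est2} by $h$ and using \eqref{expansion} with $w=v_{t+h}$, we obtain
\[
\Big|\frac{u_t(x)-u_{t+h}(x)}{h}-s_{\Gf_t(x)}(v_{t+h})\Big|\le2\|c\|\,\omega(h)+B\,\eta_t(h).
\]
Letting $h\downarrow0$ shows that the right derivative exists at \emph{every} $t\in[0,T)$:
\begin{equation}
\label{right}
\frac{d^+u_t(x)}{dt}=-s_{\Gf_t(x)}(v_t)\in[-MB,MB].
\end{equation}

By the mean value inequality, the continuous function $t\mapsto u_t(x)$ is $MB$-Lipschitz. Indeed, suppose $u_b(x)-u_a(x)>C(b-a)$ with $a<b$ and $C>MB$. Then $u_t(x)-Ct$ attains its minimum over $[a,b]$ at a point other than $b$. Its right derivative is nonnegative there, contrary to \eqref{right}. The same applies to $-u$.

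Consequently, $v_t(x)=u_t(x)-\int_0^tc_\tau(x)\,d\tau$ is Lipschitz continuous, and \eqref{right} yields \eqref{ODE} almost everywhere, as well as the claim on right derivatives. If $c$ and $\Gf$ are continuous, then $v$ is an integral of a continuous function, and \eqref{ODE} holds classically.

Finally, any absolutely continuous solution $w$ of \eqref{ODE} satisfies
\[
\|v_t-w_t\|\le M\int_t^T\|v_\tau-w_\tau\|\,d\tau,
\]
so that $w=v$ by Gronwall's inequality.
\end{proof}

\begin{remark}
{\rm
The measurability of $t\mapsto\Gf_t$, assumed in \cite{DR}, was not needed: by \eqref{right}, the function $t\mapsto s_{\Gf_t(x)}(v_t)$ is a pointwise limit of continuous difference quotients. Note also that the error $\eta_t(h)$ need not be uniform in $t$, so \eqref{expansion} by itself gives continuity only from the right. Continuity from the left comes from \eqref{est1}.
}
\end{remark}

\section{Removal of the Lipschitz Assumption}
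\label{s:remove}

Assumption~\ref{a:lip} served only to obtain \eqref{small}. We now show that time consistency turns a much weaker pointwise condition into this uniform one.

\begin{proposition}
\label{p:small}
Let $\varrho$ be coherent and stochastically conditionally time-consistent. If
\begin{equation}
\label{pointwise}
\lim_{r\downarrow t}R_t^x\big(\1_{\{X_r\ne x\}}\big)=0\qquad\text{for all }t\in[0,T),\ x\in\Xc,
\end{equation}
then \eqref{small} holds.
\end{proposition}

\begin{proof}
As $\Xc$ is finite, we may fix $x$. We omit it from the notation and write $R_t(A)$ for $R_t(\1_A)$. Let $S_t$ be the event that the path rests at $x$ throughout $[0,t]$.

For an event $A\subset S_t$, we have $\varrho_t(\1_A)=R_t(A)\1_{S_t}$. On $S_t$, this is the definition of $R_t$. After any other history, $\1_A$ vanishes on all continuations, and its risk is $0$ by Definition~\ref{d:risk}(ii) with $r=T$. Hence \eqref{tower} and positive homogeneity give
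\begin{equation}
\label{product}
R_a(A)=R_a(S_t)\,R_t(A),\qquad a\le t,\quad A\subset S_t.
\end{equation}

We use this formula to move all evaluations to time $0$. If $\lambda(t-a)\le\frac12$, then $P_a(S_t^c)\le P_a(S_t)$ by \eqref{jump}. By subadditivity and preservation of the stochastic order,
\[
1\le R_a(S_t)+R_a(S_t^c)\le2R_a(S_t).
\]
Divide $[0,T]$ into $n$ intervals of length at most $1/(2\lambda)$. Repeated use of \eqref{product} with $A=S_T$ shows that $R_0(S_t)\ge R_0(S_T)\ge2^{-n}$ for all $t$. One more application of \eqref{product}, and of \eqref{jump}, yields
\begin{equation}
\label{zero}
R_t(J_{t,r})=R_t(S_t\setminus S_r)\le2^nR_0(S_t\setminus S_r),\qquad P_0(S_t\setminus S_r)\le\lambda(r-t).
\end{equation}

If $P_0(S_T)=1$, then the events $S_t\setminus S_r$ are null, their risk is $0$, and we are done. Otherwise, the continuity of $t\mapsto P_0(S_t)$ provides a largest $a$ with $P_0(S_a)=1$, and $a<T$. For every $Z$, the variable $\varrho_a(Z)$ is $P_0$-almost surely equal to the constant $R_a(Z)$. Thus $R_0=R_a$, by \eqref{tower}.

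Let $\varepsilon>0$. By \eqref{pointwise} at time $a$, we have $R_0(X_b\ne x)<\varepsilon$ for all $b$ in some interval $(a,a+\delta)$. For at least one such $b$, the probability $\pi=P_0(X_b\ne x)$ is positive. If not, the right continuity of the paths would give $P_0(S_b)=1$ on that interval, contradicting the choice of $a$. Since $R_0$ preserves the stochastic order, $R_0(A)<\varepsilon$ for every event $A$ with $P_0(A)\le\pi$. By \eqref{zero}, $R_t(J_{t,r})\le2^n\varepsilon$ whenever $\lambda(r-t)\le\pi$.
\end{proof}

\begin{corollary}
\label{c:main}
Theorem~\ref{t:main} remains true if Assumption~\ref{a:lip} is deleted from its hypotheses.
\end{corollary}

\begin{proof}
Inequality \eqref{expansion} with $w=\1_{\Xc\setminus\{x\}}$ gives $R_t^x(\1_{\{X_{t+h}\ne x\}})\le h\,(M+\eta_t(h))$. Therefore \eqref{pointwise} holds, and Proposition~\ref{p:small} supplies \eqref{small}.
\end{proof}

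\section{Discrete-Time Approximations}
\label{s:discrete}

Let $\varepsilon=T/N$ and $t_i=i\varepsilon$. Following \cite[sec.~9]{DR}, we put $v_T^N=f$ and
\begin{equation}
\label{scheme}
v_{t_i}^N(x)=\varepsilon c_{t_i}(x)+\sigma_{t_i}\big(x,Q_{t_i,t_{i+1}}(x),v_{t_{i+1}}^N\big),\qquad i=N-1,\dots,0,
\end{equation}
and we interpolate linearly between the nodes. Define $\kappa(h)=\sup_{|t-r|\le h}\|c_t-c_r\|$.

The convergence of this scheme is proved in \cite[Thm.~9.2]{DR} through the differential equation, for continuous $c$ and $\Gf$. Lemma~\ref{l:short} gives it directly, with no reference to the multigenerators.

\begin{theorem}
\label{t:discrete}
If $\varrho$ is coherent, stochastically conditionally time-consistent, and Markovian, then
\[
\max_{0\le i\le N}\|v_{t_i}^N-v_{t_i}\|\le T\big(2\|c\|\,\omega(\varepsilon)+\kappa(\varepsilon)\big).
\]
If, in addition, $c$ is continuous in time and \eqref{small} holds, then $v^N\to v$ uniformly on $[0,T]\times\Xc$. Condition \eqref{small} holds under Assumption~\ref{a:lip}, and also under the hypotheses of Corollary~\ref{c:main}.
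\end{theorem}

\begin{proof}
By \eqref{est2} and \eqref{sigma}, the function $v$ itself satisfies \eqref{scheme} up to an error of at most $\varepsilon\big(2\|c\|\omega(\varepsilon)+\kappa(\varepsilon)\big)$ in each step. By \eqref{abs}, $\sigma_t$ is nonexpansive in its last argument, so the total error is at most the sum of these $N$ errors. Under \eqref{small}, $v$ is uniformly continuous by \eqref{est1}, and the convergence extends from the nodes to $[0,T]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADEH}
P.~Artzner, F.~Delbaen, J.-M.~Eber, and D.~Heath.
Coherent measures of risk.
\emph{Math. Finance}, 9:203--228, 1999.

\bibitem{BPS}
M.~Beiglb\"ock, S.~M.~Pesenti, and M.~Sylvestre.
Adapted law invariance and time-consistent dynamic risk measures.
arXiv:2607.04392, 2026.

\bibitem{CDK}
P.~Cheridito, F.~Delbaen, and M.~Kupper.
Dynamic monetary risk measures for bounded discrete-time processes.
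\emph{Electron. J. Probab.}, 11:57--106, 2006.

\bibitem{Cohen}
S.~N.~Cohen.
Representing filtration consistent nonlinear expectations as $g$-expectations in general probability spaces.
arXiv:1102.5287, 2011.

\bibitem{CE}
S.~N.~Cohen and R.~J.~Elliott.
Comparisons for backward stochastic differential equations on Markov chains and related no-arbitrage conditions.
arXiv:0810.0055, 2008.

\bibitem{CHMP}
F.~Coquet, Y.~Hu, J.~M\'emin, and S.~Peng.
Filtration-consistent nonlinear expectations and related $g$-expectations.
\emph{Probab. Theory Related Fields}, 123:1--27, 2002.

\bibitem{DR}
D.~Dentcheva and A.~Ruszczy\'nski.
Time-consistent risk measures for continuous-time Markov chains.
arXiv:1701.08453, 2017.

\bibitem{DRj}
D.~Dentcheva and A.~Ruszczy\'nski.
Time-coherent risk measures for continuous-time Markov chains.
\emph{SIAM J. Financial Math.}, 9, 2018.

\bibitem{Err}
A.~Erreygers.
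Sublinear expectations for countable-state uncertain processes.
arXiv:2301.10066, 2023.

\bibitem{FR}
J.~Fan and A.~Ruszczy\'nski.
Process-based risk measures and risk-averse control of discrete-time systems.
arXiv:1411.2675, 2014.

\bibitem{KDS}
T.~Krak, J.~De~Bock, and A.~Siebes.
Imprecise continuous-time Markov chains.
arXiv:1611.05796, 2016.

\bibitem{KS}
M.~Kupper and W.~Schachermayer.
Representation results for law invariant time consistent functions.
\emph{Math. Financ. Econ.}, 2:189--210, 2009.

\bibitem{Nendel}
M.~Nendel.
Markov chains under nonlinear expectation.
arXiv:1803.03695, 2018.

\bibitem{Rus}
A.~Ruszczy\'nski.
Risk-averse dynamic programming for Markov decision processes.
\emph{Math. Program.}, 125:235--261, 2010.

\bibitem{RS}
A.~Ruszczy\'nski and A.~Shapiro.
Optimization of convex risk functions.
\emph{Math. Oper. Res.}, 31:433--452, 2006.

\bibitem{Skulj}
D.~\v{S}kulj.
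Efficient computation of the bounds of continuous time imprecise Markov chains.
\emph{Appl. Math. Comput.}, 250:165--180, 2015.

\bibitem{Walley}
P.~Walley.
\emph{Statistical Reasoning with Imprecise Probabilities}.
Chapman and Hall, London, 1991.

\end{thebibliography}

\end{document}
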